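# Identifying Causal Effects in Confounded Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph is meant to tell us which interventions can be predicted from observational data. Under hidden confounding, complete answers are known for unrestricted structural equations and for linear non-Gaussian ones. We give a complete answer for nonlinear equations with additive noise, on every acyclic directed mixed graph. The mechanisms are unknown smooth functions, and the noise variables may be arbitrarily dependent along bidirected edges. For generic mechanisms and noise distributions, we describe all models that entail the same observational distribution. This yields necessary and sufficient graphical criteria, checkable in cubic time, for identifying any mechanism and any interventional distribution. The criteria involve no counting of instruments: one scalar instrument can serve any number of confounded treatments, and exogeneity and exclusion may come from different variables. The proof treats noise variables as exogenous actions and the remaining residuals as control variables. If the confounded variables form independent blocks, the result holds for every noise distribution with a positive density.

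## 1 Introduction

A causal analysis starts by asking whether the effect of an intervention is determined by the observed distribution. With hidden confounders, the answer depends on what is assumed about the structural equations. If nothing is assumed, the do-calculus settles the question, and even the instrumental variable graph is not identified. Linear equations identify much more, but are restrictive. Nonlinear equations with additive noise lie in between. They are standard in econometrics (Newey et al., 1999) and in causal discovery (Peters et al., 2014). Yet, to our knowledge, no complete criterion says which effects they identify.

We provide such a criterion for the model $X_v := f_v(X_{\mathrm{pa}(v)})+\epsilon_v$ on a known mixed graph. Call $u$ an *instrument for* $v$ if $u$, or some node confounded with $u$, is neither $v$ nor confounded with $v$. We prove that, generically, $f_v$ is identified up to a constant if and only if every parent of $v$ that is not itself an instrument for $v$ has

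1. an ancestor that is an instrument for $v$, and
2. a parent that is not a parent of $v$.

A similar condition characterizes the identified interventional distributions (Theorem 8). Genericity is required only of the true model. Competing models range over the whole class.

Our use of control functions echoes the work of Saengkyongam et al. (2023) on intervention extrapolation. There, an exogenous action shifts the predictors additively while their residuals stay fixed. Because the residuals have full support, information about small shifts determines a nonlinear function everywhere. The authors first identify a representation up to a harmless ambiguity and then apply control functions to it.

Our proof has two analogous steps, in a system with no designated actions. Our representation is the vector of residuals. First, we show that every admissible residual of $v$ is invariant under shifts of the noise variable of any instrument for $v$. Second, we use these noise variables as actions, hold the other residuals fixed, and read off which functions of the parents have this invariance.

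### 1.1 Relation to existing work

Complete algorithms for unrestricted equations are due to Shpitser and Pearl (2006) and Huang and Valtorta (2006). For linear Gaussian models, there are sufficient graphical conditions for generic identifiability (Brito and Pearl, 2002; Foygel et al., 2012) and symbolic methods (e.g., Hollering et al., 2026).

Closest to our result is that of Tramontano et al. (2024), who give a complete criterion for linear non-Gaussian models under general confounding. We adopt their model for the noise. The ancestors of $v$ that we call instruments are their *removable ancestors*, and Proposition 1 and Definition 2 are nonlinear counterparts of the two directions of their Lemma 3.3. Their genericity assumption concerns linear forms of the noise, and their criterion counts disjoint paths. We must exclude an infinite-dimensional family of transformations, and we arrive at a less demanding criterion (Section 6).

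Control functions identify triangular systems under rank or support conditions (Newey et al., 1999; Imbens and Newey, 2009). The idea of differentiating an identity between regressors and residuals comes from Newey et al. (1999). For particular designs, nonlinearity or covariates are known to compensate for missing instruments (Escanciano et al., 2016; Huang et al., 2019; Feng, 2019). Saengkyongam and Silva (2020) identify confounded additive noise models using Gaussian noise and experiments on every treatment. These works give sufficient conditions and do not characterize identifiability on general graphs.

## 2 Additive noise models with hidden confounding

**Notation.** Let $\mathcal G$ be an acyclic directed mixed graph on $V=\{1,\dots,d\}$, labeled so that $u\to v$ implies $u<v$. We write $\mathrm{pa}$, $\mathrm{ch}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, children, ancestors and descendants. The last two include the node itself. Let $\mathrm{Sib}(v):=\{v\}\cup\{u:u\leftrightarrow v\}$. These operations extend to sets by unions. Two sets $A,B$ are *separated* if $\mathrm{Sib}(A)\cap B=\emptyset$. We write $[m]:=\{1,\dots,m\}$ and $\mathbf 1_j$ for the $j$th unit vector. Smooth means $C^\infty$.

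**Setting 1.** The observed vector $X$ is generated by
$$X_v:=f_v(X_{\mathrm{pa}(v)})+\epsilon_v\quad(v\in V),\qquad \epsilon\sim P,$$
with $f\in\mathcal F$ and $P\in\mathcal P$. Here, $\mathcal F:=\prod_v C^\infty(\mathbb R^{\mathrm{pa}(v)})$. The class $\mathcal P$ consists of all distributions with an almost everywhere positive Lebesgue density under which $\epsilon_A$ and $\epsilon_B$ are independent whenever $A$ and $B$ are separated.

The independence condition is the connected set Markov property (Richardson, 2003). No moments are assumed.

Two models are *equivalent* if they entail the same distribution of $X$. A quantity is *identified at* $(f,P)$ if it agrees across all equivalent models in $\mathcal F\times\mathcal P$. For disjoint $D,Y\subseteq V$, the *effect of $D$ on $Y$* is the family of distributions of $X_Y$ under $\mathrm{do}(X_D=a)$, $a\in\mathbb R^D$.

We equip $\mathcal F$ with locally uniform convergence of all derivatives. For $k\in\{0,1,\dots,\infty\}$, let $\mathcal P^k\subseteq\mathcal P$ consist of the distributions whose densities have integrable weak derivatives up to order $k$, with $L^1$ convergence of these derivatives. Thus $\mathcal P^0$ is $\mathcal P$ under total variation, and $\mathcal P^\infty$ contains only smooth densities. A set is *residual* if it contains a countable intersection of dense open sets. All these spaces are completely metrizable (see Lemma 11), so residual sets are dense.

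Define the residual map $r$ by $r_v(x):=x_v-f_v(x_{\mathrm{pa}(v)})$, so that $\epsilon=r(X)$. Call a map $T$ *unit triangular* if
$$T_v(e)=e_v+t_v(e_1,\dots,e_{v-1})$$
with smooth functions $t_v$. These maps form a group of diffeomorphisms that contains $r$. A model $(\tilde f,\tilde P)$ is equivalent to $(f,P)$ exactly when $\tilde P$ is the image $T_\#P$ of $P$ under $T:=\tilde r\circ r^{-1}$. For this map,
$$\delta_v:=f_v-\tilde f_v=t_v\circ r. \tag{1}$$

Our criteria use the sets
$$\begin{aligned}
N_v&:=\{u\in V:\mathrm{Sib}(u)\subseteq \mathrm{Sib}(v)\},\\
K_v&:=\{u\in\mathrm{pa}(v):\mathrm{an}(u)\subseteq N_v\},\\
L_v&:=\{u\in\mathrm{pa}(v)\cap N_v:\mathrm{pa}(u)\subseteq\mathrm{pa}(v)\},\\
O_v&:=\mathrm{an}(K_v)\cup L_v .
\end{aligned}$$
The instruments for $v$ are the nodes outside $N_v$. No instrument reaches a parent in $K_v$. For a parent in $L_v$, the residual is itself a function of $X_{\mathrm{pa}(v)}$. Both situations prevent identification. Proofs are collected in Appendix C.

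**Proposition 1 (Two unavoidable ambiguities).** *Assume Setting 1. For arbitrary smooth functions $\psi_v$, define*
$$\tilde f_v(x):=f_v(x)-\psi_v\big(x_{K_v},\,r_{L_v}(x)\big),\qquad v\in V. \tag{2}$$
*Then $\tilde f\in\mathcal F$, and there is a $\tilde P\in\mathcal P$ such that $(\tilde f,\tilde P)$ is equivalent to $(f,P)$.*

The next two sections show that, generically, there are no other ambiguities.

## 3 Identification of causal effects via rigid noise

By Proposition 1, the residuals cannot always be recovered. The following weaker property turns out to be enough. We establish it in Section 4.

**Definition 2 (Rigidity).** A distribution $P\in\mathcal P$ is *rigid* if, for every unit triangular $T$ with $T_\#P\in\mathcal P$ and every $v$, the component $T_v$ is a function of $e_{N_v}$ alone.

Suppose that $P$ is rigid, and consider an equivalent model. If $h\notin\mathrm{pa}(v)$, then $\partial_h\delta_v=0$. The chain rule in (1) turns this into
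$$\partial_ht_v(e)=\sum_{c\in\mathrm{ch}(h)}\partial_ct_v(e)\,(\partial_hf_c)(r^{-1}(e)). \tag{3}$$
Now let $j\notin N_v$, and shift $e_j$ by $a$ while holding the other residuals fixed. By rigidity, neither $t_v$ nor its derivatives change. Hence
$$\partial_ht_v(e)=\sum_{c\in\mathrm{ch}(h)}\partial_ct_v(e)\,(\partial_hf_c)\big(r^{-1}(e+a\mathbf 1_j)\big)\qquad\text{for all }a\in\mathbb R. \tag{4}$$
For fixed $e$, this is a linear relation with constant coefficients between functions of $a$. Only the terms with $c$ in
$$C(j,h):=\big(\mathrm{ch}(h)\cap\mathrm{de}(j)\big)\setminus\{j\}$$
can vary, since the other children of $h$ have no parent in $\mathrm{de}(j)$. The next assumption forces the coefficients of these terms to vanish.

**Assumption 1 (Nonlinear response to shifts).** For all $j,h\in V$, there is a dense set of $e\in\mathbb R^V$ for which the constant function $1$ and the functions
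$$a\mapsto(\partial_hf_c)\big(r^{-1}(e+a\mathbf 1_j)\big),\qquad c\in C(j,h),$$
are linearly independent.

**Proposition 3 (Assumption 1 is generic).** *Assumption 1 holds on a residual subset of $\mathcal F$. Moreover, for every $f\in\mathcal F$, it holds at $f+g$ for Lebesgue almost every $g\in\mathcal F$ with polynomial components of degree at most $d$.*

Let $\mathrm{an}_D(Y)$ be the set of nodes with a directed path to $Y$, possibly of length zero, that contains no node of $D$. Our condition for causal effects is
$$O_v\cap D=\emptyset\qquad\text{for all }v\in\mathrm{an}_D(Y). \tag{5}$$

**Theorem 4.** *Assume Setting 1 and Assumption 1, and let $P$ be rigid.*

*(i) The mechanisms of the models equivalent to $(f,P)$ are exactly those of the form (2).*

*(ii) If (5) holds, the effect of $D$ on $Y$ is identified. So is the counterfactual value of $X_Y$ under $\mathrm{do}(X_D=a)$, as a function of the observed $X$.*

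If (5) fails, the data generically do not even bound the outcome under intervention.

**Proposition 5 (Condition (5) is necessary).** *Suppose that (5) fails. There are $y\in Y$ and a residual set of $f\in\mathcal F$ such that, for every $P\in\mathcal P$, some sequence of models equivalent to $(f,P)$ has $|X_y|\to\infty$ in probability under $\mathrm{do}(X_D=0)$.*

## 4 Rigidity of the noise distribution

For many graphs, rigidity is automatic. Call the confounding *nested* if $u\in N_v$ whenever $u\leftrightarrow v$ and $u<v$. This holds, for example, if the noise consists of independent blocks and all nodes within a block are pairwise confounded.

**Proposition 6 (Nested confounding).** *Every $P\in\mathcal P$ is rigid if and only if the confounding is nested.*

For other graphs, we must use the dependence between confounded noise variables. Fix $m\in V$ and split its predecessors into
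$$S:=\mathrm{Sib}(m)\cap[m-1],\qquad B:=[m-1]\setminus S. \tag{6}$$
Let $p$ be the density of $P$, with marginals $p_A$. For $\omega\in\mathbb R$, define
$$p^\omega(e_S,e_B):=\int\exp(\mathrm i\omega e_m)\,p_{[m]}(e_S,e_B,e_m)\,de_m .$$
Because the noise is additive, the independence of $T_m(\epsilon)$ and $T_B(\epsilon)$ is a linear constraint on $p^\omega$, given the distribution of $T_B(\epsilon)$. Suppose that a multiple of $p^\omega$ resembles the distribution obtained by setting $\epsilon_S$ to a fixed value. The constraint then transfers to that intervention, although it was never performed.

To make this precise, fix a smooth probability density $\chi$ supported in $[-1,1]$, and let $\zeta$ be its derivative. For $s\in\mathbb Q^S$, put
$$\chi_{s,n}(e_S):=\prod_{u\in S}n^2\chi\big(n^2(e_u-s_u)\big).$$
A *probe at $m$* is a sequence $(q_n)$ of one of the forms
$$q_n=\chi_{s,n}(e_S)\,p_B(e_B), \tag{7}$$
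$$q_n=\big(\chi_{s,n}(e_S)-\chi_{s',n}(e_S)\big)\,\zeta(e_w)\,p_{B\setminus\{w\}}(e_{B\setminus\{w\}}). \tag{8}$$
In (8), $w\in B$, and $s,s'\in\mathbb Q^S$ differ only in one coordinate $u\in S$, which satisfies $u\leftrightarrow w$. There are countably many probes.

**Assumption 2 (Richness of the noise).** For every $m$ with $B\ne\emptyset$ and every probe at $m$,
$$\liminf_{n\to\infty}\rho_n(p)=0,\qquad\text{where}\quad \rho_n(p):=\sup_{\omega\in[n,n+1]}\ \inf_{\alpha\in\mathbb C}\|\alpha p^\omega-q_n\|_1 .$$

The factor $\alpha$ may be arbitrarily large. The assumption therefore concerns the shape of $p^\omega$ and not its size, and it is compatible with smooth densities. It takes the place of the completeness conditions used with instrumental variables, which are also known to be generic (Andrews, 2017).

**Theorem 7.** *Every $P\in\mathcal P$ that satisfies Assumption 2 is rigid. For every graph and every $k\in\{0,1,\dots,\infty\}$, Assumption 2 holds on a residual subset of $\mathcal P^k$.*

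## 5 A method for deciding identifiability

Combining the two steps gives our main result.

**Theorem 8.** *Let $\mathcal G$ be any acyclic directed mixed graph and $k\in\{0,1,\dots,\infty\}$. There are residual sets $\mathcal F_*\subseteq\mathcal F$ and $\mathcal P_*\subseteq\mathcal P^k$ such that the following statements hold at every $(f,P)\in\mathcal F_*\times\mathcal P_*$.*

*(i) For every $v$, the mechanism $f_v$ is identified up to an additive constant if and only if $O_v=\emptyset$.*

*(ii) For all disjoint $D,Y\subseteq V$, the effect of $D$ on $Y$ is identified if and only if (5) holds.*

*If the confounding is nested, both statements hold at every $(f,P)\in\mathcal F_*\times\mathcal P$.*

**Algorithm 1 (Deciding generic identifiability).** The input is $(\mathcal G,D,Y)$.

1. Compute $\mathrm{an}(v)$ and $N_v$ for all $v$.
2. Compute $K_v$, $L_v$ and $O_v$ for all $v$.
3. Delete $D$ and find $\mathrm{an}_D(Y)$ by a backward search from $Y$.
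4. Return "identified" if (5) holds, and "not identified" otherwise.

Steps 1 and 2 use $O(d^2)$ unions and comparisons of subsets of $V$, and hence take time $O(d^3)$. Each query then takes time $O(d^2)$.

## 6 Examples

In the linear non-Gaussian model, all coefficients are generically identified if and only if, for each $v$, there are $|\mathrm{pa}(v)|$ vertex-disjoint directed paths from instruments for $v$ to the parents of $v$ (Tramontano et al., 2024, Theorem 3.8). This condition implies $O_v=\emptyset$. Indeed, no such path ends in $K_v$, and a path ending in $L_v$ must pass through another parent of $v$. The first two examples show that the converse fails. In the first three, the confounding is nested, so the conclusions hold for generic $f$ and every $P\in\mathcal P$.

**One instrument, many treatments.** Let $1\to c\to d$ for $c=2,\dots,d-1$, and let the nodes $2,\dots,d$ be pairwise confounded. All sets $O_v$ are empty, so the joint effect of the $d-2$ treatments is identified. For $f_d$, the only part of Assumption 1 that is needed is the linear independence of $1,f_2',\dots,f_{d-1}'$. The linear model is not identified if $d\ge4$.

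**Two invalid instruments.** Let $1\to2\to3\to4$ and $1\to4$, with $2,3,4$ pairwise confounded. As classical instruments for the effect of $3$ on $4$, node $1$ violates exclusion and node $2$ violates exogeneity. Nevertheless $O_4=\emptyset$, and the effect is identified. It is not identified in the linear model or by the do-calculus.

**A confounded mediator.** In the previous graph, replace $1\to4$ by $2\to4$. Then $O_3=\emptyset$ and $O_4=\{3\}$. The mechanism $f_4$ is identified exactly up to adding a function of $x_3-f_3(x_2)$. The total effect of $2$ on $4$ is identified, and the effect of $3$ on $4$ is not.

**No unconfounded variable.** Let $1\to2$, $1\to3$ and $2\leftrightarrow1\leftrightarrow3$. Node $1$ is an instrument for both of its children, so all effects are generically identified. This conclusion relies on Theorem 7.

## 7 Conclusion

We have characterized the mechanisms and causal effects that are generically identified in nonlinear additive noise models with hidden confounding. Only two ambiguities remain: functions of parents that no instrument reaches, and functions of certain parental residuals that the equation can compute from its own arguments. Both can be read off the graph.

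The results concern population distributions and a known acyclic graph. For non-nested confounding, genericity of the noise is topological and the proof uses high frequencies, so it gives no guarantee of stable estimation. Rates of convergence and graphs with cycles are not addressed here.

## Appendix A. Remark on the genericity assumptions

**Remark 9.** Neither genericity requirement in Theorem 8 can be dropped.

(i) In the first example, take $d=4$ and $f_2(x_1)=f_3(x_1)=x_1$. Then $X_2-X_3=\epsilon_2-\epsilon_3$, so any smooth function of $x_2-x_3$ can be moved from $f_4$ into the noise.

(ii) In the last example, take independent noise variables. Then any smooth function of $x_1$ can be moved from $f_2$ into the noise, since the new residual remains independent of $\epsilon_3$.

## Appendix B. Auxiliary lemmata

The first lemma is the control function step. It is a case of the known uniqueness of increasing triangular maps (Bogachev et al., 2005), and we include its short proof.

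**Lemma 10.** *Let $Q$ be a distribution on $\mathbb R^n$ with full support. If $T,T'$ are unit triangular and $T_\#Q=T'_\#Q$, then $T=T'$.*

*Proof.* Let $Z\sim T_\#Q$, which has full support. The unit triangular map $T'\circ T^{-1}$ preserves the distribution of $Z$. Write its components as $z_v+g_v(z_{[v-1]})$, and suppose that $g_u=0$ for $u<v$. Then $(Z_{[v-1]},Z_v+g_v)$ and $(Z_{[v-1]},Z_v)$ have the same distribution, where $g_v=g_v(Z_{[v-1]})$. Hence
$$\mathbb E\big[\operatorname{sign}(g_v)\,\big(\arctan(Z_v+g_v)-\arctan Z_v\big)\big]=0 .$$
The integrand is positive wherever $g_v\neq0$. Thus $g_v=0$ almost surely, and everywhere by continuity and full support. Induction on $v$ completes the proof. ∎

**Lemma 11.** *The spaces $\mathcal F$ and $\mathcal P^k$ are nonempty and completely metrizable.*

*Proof.* Both $\mathcal F$ and the Sobolev space $W^{k,1}$ are Fréchet spaces. The probability densities that satisfy the independence conditions form a closed subset of $W^{k,1}$. Let $\gamma$ be the standard Gaussian distribution, which belongs to $\mathcal P^k$. The map $p\mapsto\gamma(\{p>0\})$ is lower semicontinuous in $L^1$, by Fatou's lemma along almost everywhere convergent subsequences. Positivity almost everywhere is therefore the intersection of the open conditions $\gamma(\{p>0\})>1-1/n$. A countable intersection of open subsets of a complete metric space is completely metrizable. ∎

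## Appendix C. Proofs

### C.1 Proof of Proposition 1

For $u\in L_v$, the function $r_u$ depends only on $x_{\mathrm{pa}(v)}$, so $\tilde f\in\mathcal F$. Put $\tilde\epsilon:=\tilde r(X)$. Then
$$\tilde\epsilon_v=\epsilon_v+\psi_v(X_{K_v},\epsilon_{L_v}).$$
Since $X_u$ is a function of $\epsilon_{\mathrm{an}(u)}$, this is a function of $\epsilon_{N_v}$.

Let $A,B$ be separated. Then $\bigcup_{a\in A}N_a$ and $\bigcup_{b\in B}N_b$ are separated, too. Otherwise, there would be $a'\in N_a$ and $b'\in N_b$ with $b'\in\mathrm{Sib}(a')\subseteq\mathrm{Sib}(a)$. This gives $a\in\mathrm{Sib}(b')\subseteq\mathrm{Sib}(b)$, a contradiction. Hence $\tilde\epsilon_A$ and $\tilde\epsilon_B$ are independent. As the image of $\epsilon$ under a diffeomorphism, $\tilde\epsilon$ has an almost everywhere positive density. Its distribution is the required $\tilde P$. ∎

### C.2 Proof of Proposition 3

Fix $j,h$ with $C(j,h)=\{c_1,\dots,c_n\}$ and $n\geq1$. Note that $n\le d-1$. Fix $x^0$, let $x(a):=r^{-1}(r(x^0)+a\mathbf 1_j)$, and define
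$$W(f):=\det\Big[\frac{d^l}{da^l}(\partial_hf_{c_b})(x(a))\Big|_{a=0}\Big]_{l,b=1}^n .$$
If $W(f)\ne0$, the linear independence in Assumption 1 holds at $e=r(x^0)$. By the chain rule and induction along the node order, $W$ is a polynomial in the derivatives of $f$ at $x^0$ of order at most $n+1\le d$. This polynomial is the same for all $x^0$. We show that it is nonzero by giving examples at $x^0=0$, in which unspecified mechanisms are zero.

*Case $h\in\mathrm{de}(j)$.* Choose a directed path from $j$ to $h$, and set $f_w:=x_{w'}$ for each of its edges $w'\to w$. No child of $h$ lies on this path, so we may set $f_{c_b}:=x_h^{b+1}$. Then $x_h(a)=a$ and $(\partial_hf_{c_b})(x(a))=(b+1)a^b$.

*Case $h\notin\mathrm{de}(j)$.* For each $w\in\mathrm{de}(j)\setminus\{j\}$, choose a parent $w'\in\mathrm{de}(j)$ and set $f_w:=x_{w'}$. If $w=c_b$, add the term $x_hx_{w'}^b$. Then $x_h(a)=0$, and $x_w(a)=a$ for all $w\in\mathrm{de}(j)$. Hence $(\partial_hf_{c_b})(x(a))=a^b$.

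In both cases $W\neq0$.

Now fix any $f$, and let $g$ range over the polynomial tuples of degree at most $d$. The map from $g$ to the derivatives of $f+g$ at $x^0$ up to order $d$ is an affine bijection. Hence $W(f+g)\ne0$ for almost every $g$. In particular, the open set $\{W\ne0\}\subseteq\mathcal F$ is dense. Intersecting over all $j,h$ and $x^0\in\mathbb Q^V$ proves both claims, because $r(\mathbb Q^V)$ is dense. ∎

### C.3 Proof of Theorem 4

**(i)** Proposition 1 gives one inclusion. For the other, take an equivalent model and fix $v$. Rigidity gives $\partial_ct_v\equiv0$ for $c\notin N_v$. By (4), Assumption 1 and continuity,
$$\partial_ct_v\equiv0\quad\text{if $c$ has a parent outside $\mathrm{pa}(v)$ and a proper ancestor outside $N_v$.} \tag{9}$$

Let $R:=\{u:\mathrm{an}(u)\subseteq N_v\}$. We claim that $\partial_ct_v\equiv0$ for every $c\notin R\cup L_v$. We may assume that $c\in N_v$, so $c$ has a proper ancestor outside $N_v$. If $c\in\mathrm{pa}(v)$, then $c\notin L_v$ means that $c$ has a parent outside $\mathrm{pa}(v)$, and (9) applies. If $c\notin\mathrm{pa}(v)$, then (9) applies to every child of $c$, and (3) with $h=c$ gives the claim.

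Thus $t_v$ is a function of $e_{R\cup L_v}$. The set $R$ contains the parents of its elements, so $r_R(x)$ is a function of $x_R$. By (1), there is a smooth $\theta$ with
$$\delta_v(x)=\theta\big(x_R,r_{L_v}(x)\big).$$
Setting all coordinates of $x$ outside $\mathrm{pa}(v)$ to zero changes neither $\delta_v(x)$ nor $r_{L_v}(x)$. As $R\cap\mathrm{pa}(v)=K_v$, we obtain $\delta_v(x)=\theta((x_{K_v},0),r_{L_v}(x))$. This is (2).

**(ii)** Couple an equivalent model to the true one by $\tilde\epsilon:=\tilde r(X)$, so that $\tilde\epsilon_v=\epsilon_v+\delta_v(X)$. Let $X^a$ and $\tilde X^a$ be the solutions of the two models under $\mathrm{do}(X_D=a)$. We show by induction along the node order that they agree on $\mathrm{an}_D(Y)$.

Let $v\in\mathrm{an}_D(Y)$. Its parents lie in $\mathrm{an}_D(Y)\cup D$, so the two solutions agree on them. Therefore
$$\tilde X^a_v-X^a_v=\delta_v(X)-\delta_v(X^a). \tag{10}$$
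By (5), no ancestor of $K_v$ lies in $D$, so $X^a_{K_v}=X_{K_v}$. Also $L_v\cap D=\emptyset$, so $r_{L_v}(X^a)=\epsilon_{L_v}=r_{L_v}(X)$. By part (i), the right-hand side of (10) vanishes. Hence $\tilde X^a_Y=X^a_Y$ for every value of $X$. ∎

### C.4 Proof of Proposition 5

Choose $v\in\mathrm{an}_D(Y)$ with $O_v\cap D\neq\emptyset$, and choose $y\in Y$ that is reached from $v$ by a directed path avoiding $D$. If there is a $u\in L_v\cap D$, put $\delta(x):=r_u(x)$. Otherwise, put $\delta(x):=x_u$ for some $u\in K_v$ with an ancestor in $D$. By Proposition 1, replacing $f_v$ by $f_v-\lambda\delta$ gives an equivalent model for every $\lambda\in\mathbb R$.

Let $\Gamma(e)$ be the solution of the true equations under $\mathrm{do}(X_D=0)$ with noise $e$, and put
$$\Delta(e):=\delta(r^{-1}(e))-\delta(\Gamma(e)).$$
Only the equation and the noise of $v$ have changed. As in (10), the intervened outcome in the new model is therefore $Z_\lambda(\epsilon)$, where
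$$Z_\lambda(e):=\Gamma_y\big(e+\lambda\Delta(e)\mathbf 1_v\big).$$
With $\gamma$ the standard Gaussian distribution, define
$$\mathcal U_n:=\{f\in\mathcal F:\ \gamma(|Z_\lambda|>n)>1-1/n\ \text{ for some }\lambda\}.$$
For fixed $e$ and $\lambda$, the value $Z_\lambda(e)$ is continuous in $f$. So $\mathcal U_n$ is open by Fatou's lemma.

Suppose that $f$ is polynomial and that the polynomials $\Delta$ and $\partial_v\Gamma_y$ are nonzero. For almost every $e$, the polynomial $\lambda\mapsto Z_\lambda(e)$ then has a nonzero derivative at $0$, so its modulus tends to infinity. Hence $f\in\mathcal U_n$ for all $n$.

The choice $f_w:=\sum_{u\in\mathrm{pa}(w)}x_u$ for all $w$ has both properties. Indeed, $\partial_v\Gamma_y$ counts the directed paths from $v$ to $y$ that avoid $D$. Moreover, $\delta\circ r^{-1}$ depends on $e_D$, while $\delta\circ\Gamma$ does not. For each positive degree bound, the polynomial $f$ lacking one of the two properties thus form a proper algebraic set. Since polynomials are dense in $\mathcal F$, each $\mathcal U_n$ is dense.

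For $f\in\bigcap_n\mathcal U_n$, there are $\lambda_n$ with $|Z_{\lambda_n}|\to\infty$ in $\gamma$-probability. The same holds under every $P\in\mathcal P$, since $P\ll\gamma$. ∎

### C.5 Proof of Proposition 6

Suppose that the confounding is nested. Let $T$ be unit triangular with $T_\#P\in\mathcal P$, and put $\tilde\epsilon:=T(\epsilon)$. Assume inductively that $T_u$ is a function of $e_{N_u}$ for all $u<m$. Take $S,B$ as in (6), and let $A:=S\cup\{m\}$. Nestedness gives $A\subseteq N_m$, so $A$ and $B$ are separated.

For $b\in B$, the set $N_b\subseteq\mathrm{Sib}(b)$ does not meet $S$. Hence $T_B$ is a unit triangular map of $e_B$ alone, and $\tilde\epsilon_B$ and $\epsilon_B$ determine each other. It follows that both $\epsilon_A$ and $\tilde\epsilon_A$ are independent of $\epsilon_B$. For almost every $e_B$, the unit triangular map $T_A(\cdot,e_B)$ therefore sends the distribution of $\epsilon_A$ to that of $\tilde\epsilon_A$. By Lemma 10 and continuity, this map does not depend on $e_B$. So $T_m$ is a function of $e_A$, which completes the induction.

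Conversely, suppose that $u<v$, $u\leftrightarrow v$ and $u\notin N_v$. Let $P$ be standard Gaussian, and let $T$ replace $e_v$ by $e_v+e_u$. The only dependence created is between the coordinates $u$ and $v$, so $T_\#P\in\mathcal P$. Hence $P$ is not rigid. ∎

### C.6 Proof of Theorem 7

**Assumption 2 implies rigidity.** Let $T$ be unit triangular with $T_\#P\in\mathcal P$, and put $\tilde\epsilon:=T(\epsilon)$. We prove the following for every $m$ with $B\neq\emptyset$, where $S,B$ are as in (6).

- (a) $T_B$ does not depend on $e_S$.
- (b) $t_m$ does not depend on $e_B$.
- (c) $t_m$ does not depend on $e_u$ if $u\in S$ and $u\leftrightarrow w$ for some $w\in B$.

These statements imply rigidity. Indeed, let $u<v$ with $u\notin N_v$, and choose $w\in\mathrm{Sib}(u)\setminus\mathrm{Sib}(v)$. If $w>v$, take $m=w$. Then $u\in S$ and $v\in B$, so (a) applies. If $w<v$, take $m=v$. Then $w\in B$, and (b) or (c) applies according to whether $u\in B$ or $u\in S$. In each case, $T_v$ does not depend on $e_u$.

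Fix $m$. For $q\in L^1(\mathbb R^{m-1})$ and measurable $F:\mathbb R^B\to\mathbb C$ with $|F|\le1$, let
$$\Lambda_\omega(q,F):=\int\exp(\mathrm i\omega t_m(e))\,F(T_B(e))\,q(e)\,de .$$
Then $\Lambda_\omega(p^\omega,F)=\mathbb E[\exp(\mathrm i\omega\tilde\epsilon_m)F(\tilde\epsilon_B)]$. The sets $\{m\}$ and $B$ are separated, so this equals $\Lambda_\omega(p^\omega,1)\,\mathbb E[F(\tilde\epsilon_B)]$. The functional $\Lambda_\omega$ is linear in $q$ and bounded by $\|q\|_1$. For every probe, every $\omega\in[n,n+1]$ and every such $F$, we obtain
$$\big|\Lambda_\omega(q_n,F)-\Lambda_\omega(q_n,1)\,\mathbb E[F(\tilde\epsilon_B)]\big|\le2\rho_n(p). \tag{11}$$
For each probe, the limits below are taken along a subsequence with $\rho_n(p)\to0$.

*Proof of (a).* Take the probe (7) at $s\in\mathbb Q^S$. The map $H_s:=T_B(s,\cdot)$ is unit triangular on $\mathbb R^B$. Define $\tau:=t_m(s,H_s^{-1}(\cdot))$. For continuous $g:\mathbb R^B\to[0,1]$, put $F_\omega:=g\exp(-\mathrm i\omega\tau)$.

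The smooth function $t_m-\tau\circ T_B$ vanishes on $\{e_S=s\}$. Substitute $e_S=s+z/n^2$ in $\Lambda_\omega(q_n,F_\omega)$. For fixed $(z,e_B)$, the phase $\omega(t_m-\tau\circ T_B)$ is then $O(1/n)$, uniformly in $\omega\in[n,n+1]$. By dominated convergence,
$$\sup_{\omega\in[n,n+1]}\big|\Lambda_\omega(q_n,F_\omega)-\mathbb E[g(H_s(\epsilon_B))]\big|\to0 .$$
Since $q_n$ is a probability density, $|\Lambda_\omega(q_n,1)|\le1$. Thus (11) gives
$$\mathbb E[g(H_s(\epsilon_B))]\le\liminf_n\inf_{\omega\in[n,n+1]}\Big|\mathbb E\big[g(\tilde\epsilon_B)\exp(-\mathrm i\omega\tau(\tilde\epsilon_B))\big]\Big|\le\mathbb E[g(\tilde\epsilon_B)]. \tag{12}$$
Applying (12) also to $1-g$ shows that its outer terms are equal. So $H_s(\epsilon_B)$ has the distribution of $\tilde\epsilon_B$ for every rational $s$. By Lemma 10, all these maps $H_s$ coincide, and (a) follows by continuity.

*Proof of (b).* Let $Z$ be the difference of two independent copies of $\tau(\tilde\epsilon_B)$. With $g=1$, inequality (12) shows that $\mathbb E[\exp(\mathrm i\omega Z)]\to1$ uniformly in $\omega\in[n,n+1]$. On the other hand,
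$$\Big|\int_n^{n+1}\mathbb E[\exp(\mathrm i\omega Z)]\,d\omega\Big|\le\mathbb E\Big|\frac{\sin(Z/2)}{Z/2}\Big|, \tag{13}$$
where the ratio is $1$ at $Z=0$. The right-hand side is less than $1$ unless $Z=0$ almost surely. By continuity and full support, $\tau$ is therefore constant. So $t_m(s,\cdot)$ is constant for every rational $s$, and hence for every $s$.

*Proof of (c).* By (a) and (b), we can write $T_B=H(e_B)$ and $t_m=t_m(e_S)$. Take the probe (8) and $F(z):=\operatorname{sign}\zeta((H^{-1}(z))_w)$. Since $\int\zeta=0$, we have $\Lambda_\omega(q_n,1)=0$. Moreover,
$$\Lambda_\omega(q_n,F)=\|\zeta\|_1\big(\exp(\mathrm i\omega t_m(s))-\exp(\mathrm i\omega t_m(s'))\big)+O(1/n)$$
uniformly in $\omega\in[n,n+1]$. By (11), this tends to zero uniformly. Applying (13) to the constant $Z=t_m(s)-t_m(s')$ gives $t_m(s)=t_m(s')$. This holds for all rational $s,s'$ that differ only in coordinate $u$, so (c) follows by continuity.

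**Assumption 2 is generic.** Fix $m$ and the indices $s$, or $(s,s',w)$, of a probe. For $l\in\mathbb N$, let
$$\mathcal O_l:=\{p\in\mathcal P^k:\rho_n(p)<1/l\ \text{ for some }n\ge l\}.$$
There are countably many choices, so it suffices to show that $\mathcal O_l$ is open and dense.

*Openness.* As elements of $L^1$, $p^\omega$ is continuous in $(p,\omega)$ and $q_n$ is continuous in $p$. Hence $\inf_\alpha\|\alpha p^\omega-q_n\|_1$ is upper semicontinuous in $(p,\omega)$. Its supremum over the compact interval $[n,n+1]$ is upper semicontinuous in $p$. So $\mathcal O_l$ is open.

*Density, first step: removing high frequencies.* Let $\kappa$ be a strictly positive smooth probability density on $\mathbb R$, with all derivatives integrable, whose characteristic function vanishes outside $[-1,1]$. One example is the average of the Fejér density $(1-\cos x)/(\pi x^2)$ and its translate by $1$.

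Given $\epsilon\sim P\in\mathcal P^k$ and $\eta\in(0,1)$, draw independent $\xi_v\sim\kappa$. Independently for each $v$, replace $\epsilon_v$ by $\xi_v$ with probability $\eta$, and by $\epsilon_v+\eta\xi_v$ otherwise. Separated sets remain independent. The new density is a finite mixture of products of copies of $\kappa$ with marginals of a mollification of the original density. It therefore belongs to $\mathcal P^k$, and it converges to the original density in $\mathcal P^k$ as $\eta\to0$.

It is thus enough to approximate densities $p$ of this form. They satisfy
$$p^\omega=0\ \text{ for }\omega>1/\eta,\qquad p\ge\eta^{|U|}\,\kappa^{\otimes U}\otimes p_{V\setminus U}\ \text{ for all }U\subseteq V. \tag{14}$$
The inequality comes from the event that $\epsilon_v$ is replaced by $\xi_v$ for all $v\in U$.

*Density, second step: inserting the probe.* Fix $n>\max(l,1/\eta)$. Choose a real, smooth, compactly supported function $\phi$ with $\int\phi=0$ such that
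$$\hat\phi(\omega):=\int\exp(\mathrm i\omega x)\phi(x)\,dx\neq0\qquad\text{for }\omega\in[n,n+1].$$
The derivative of a sufficiently narrow smooth density will do.

Let $U:=\mathrm{Sib}(m)$ for the probe (7), and $U:=\mathrm{Sib}(m)\cup\{w\}$ for the probe (8). In both cases $q_n=g\otimes p_{B\setminus U}$, where $g$ is a smooth, compactly supported function of $e_{U\cap[m-1]}$. Define
$$b(e_U):=\phi(e_m)\,g(e_{U\cap[m-1]})\prod_{v\in U,\ v>m}\chi(e_v),\qquad \bar p:=p+\lambda\,b\otimes p_{V\setminus U}.$$
The function $\bar p$ integrates to one. Since $b$ has compact support, (14) gives $\bar p\ge p/2$ for small $\lambda>0$. Also, $\bar p\to p$ in $W^{k,1}$ as $\lambda\to0$.

We check the independence conditions for $\bar p$. Let $A,A'$ be separated. If $m\notin A\cup A'$, the marginal on $A\cup A'$ is unchanged because $\int\phi=0$. So assume that $m\in A$, which gives $A'\cap\mathrm{Sib}(m)=\emptyset$. For the probe (8), $b$ also integrates to zero in $e_u$ and in $e_w$. The marginal is then unchanged unless $u,w\in A\cup A'$, and in that case $m\leftrightarrow u\leftrightarrow w$ forces $u,w\in A$. In all remaining cases, $A'\cap U=\emptyset$. Writing $b_{A\cap U}$ for the marginal of $b$, we get
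$$\bar p_{A\cup A'}=\big(p_A+\lambda\,b_{A\cap U}\otimes p_{A\setminus U}\big)\otimes p_{A'} .$$
This is a product, so $\bar p\in\mathcal P^k$.

Finally, $\bar p_B=p_B$, so $\bar p$ and $p$ have the same probe. By (14), $\bar p^{\,\omega}=\lambda\hat\phi(\omega)q_n$ for $\omega\in[n,n+1]$. Hence $\rho_n(\bar p)=0$ and $\bar p\in\mathcal O_l$. ∎

### C.7 Proof of Theorem 8

Let $\mathcal F_*$ be the intersection of the residual set from Proposition 3 with those from Proposition 5, taken over the finitely many pairs $(D,Y)$ that violate (5). Let $\mathcal P_*$ be the set of rigid distributions in $\mathcal P^k$, which is residual by Theorem 7.

If $O_v=\emptyset$, then $\psi_v$ in (2) is a constant. Otherwise, (2) allows us to subtract from $f_v$ one of the nonconstant functions $x_u$ with $u\in K_v$, or $r_u$ with $u\in L_v$. Together with Theorem 4(i), this proves (i). Statement (ii) follows from Theorem 4(ii) and Proposition 5. These arguments use only the rigidity of $P\in\mathcal P$, so the last claim follows from Proposition 6. ∎
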